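\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\epsilon}

\title{The Overlap Needed to Decompose\\ Nonconvex Problems on Space--Time Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the overlap needed to decompose a nonconvex problem posed on a graph, such as the space--time graph of a networked optimal control problem. The variables range over compact sets and the coupling between adjacent nodes is bounded. No second-order condition, decay of sensitivity or good initial guess is assumed. The answer is a graph quantity $\rho(\gamma)$, the \emph{reach}, which measures how far a flow can travel while leaking at rate $\gamma$. If the graph is covered by $c$ classes of separated clusters, then $c$ parallel sweeps with overlap $c(\rho(\eps/c)+1)$, each solving its windows to global optimality, return a point that is globally optimal up to a charge $\eps$ per unit of movement. For smooth problems its KKT residual is at most $\eps$ at every node. Conversely, on every graph of maximum degree $\Delta$, attaining this residual requires data from distance $\rho(6\Delta\eps)-1$, even for box-constrained quadratics. The bounds match, up to constant factors in distance and tolerance, on lattices and on bounded-degree planar networks with or without a time axis. On large lattices of fixed dimension at least two, the required distance is $\Theta(\eps^{-1}\log(1/\eps))$. In a class of graphs with bounded degree and finite asymptotic dimension, size-independent decomposition is possible at every tolerance if and only if the class excludes deep binary trees with boundedly subdivided edges. Finally, when the blocks have large dimension, derivative queries cannot replace the global window solves.
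\end{abstract}

\section{Introduction}\label{sec:intro}

We consider nonconvex programs whose variables are attached to the nodes of a finite graph $G=(V,E)$:
\begin{equation}\label{eq:problem}
\min_{z}\ F(z)=\sum_{C}g_C(z_C)\qquad\text{s.t.}\quad z_v\in Z_v,\quad v\in V.
\end{equation}
The sum runs over cliques $C$ of $G$, including single nodes. Each $Z_v$ is compact and each $g_C$ is continuous. When $G$ is a path, the nodes are the stages of a long-horizon optimal control problem (OCP). When the controlled system is a power network or a discretized PDE, the nodes are pairs of a location and a time, and $G$ is large in several directions. Section~\ref{sec:control} explains how dynamics enter \eqref{eq:problem}.

Overlapping decomposition divides $G$ into clusters, enlarges each cluster by $b$ layers, and solves the enlarged subproblems in parallel. Its analysis rests on exponential decay of sensitivity. Under uniform second-order and regularity conditions, a small boundary perturbation fades geometrically with distance, both along a horizon \cite{NaAnitescu} and across a graph \cite{ShinAnitescuZavala}. This yields local convergence of the overlapping Schwarz scheme \cite{NaShin}. Embedding the decomposition in sequential quadratic programming (SQP) yields convergence from remote starting points, with a line search that involves the entire problem \cite{FOTD,Ni}.

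The overlap is the critical parameter of these methods. Bhan, Mahoney and Na \cite{AOTD} choose it adaptively, increasing it until a global residual test passes. They prove that it stabilizes and that the KKT residual tends to zero. The overlap they obtain controls the error of one modified Newton step. It does not bound the number of steps, and hence it does not bound the distance over which information travels before the nonlinear problem is solved.

This leaves a basic question. \emph{How far must each node look in order to produce its part of an approximate KKT point, and on which graphs is this distance independent of the problem size?} We answer it in terms of one quantity, the reach $\rho_G$. A correction to a nearly optimal point can enter a region only if every subset of that region pays for its movement through its boundary. By max-flow min-cut duality, this condition describes a flow that leaks at every node. The same flow can be turned into a quadratic program in which distant data dictate the solution. Thus the reach supplies both the upper and the lower bound.

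The closest earlier technique comes from distributed computing. Balliu et al.\ \cite{Balliu} solve local potential problems with finitely many labels in $O(\log^6|V|)$ randomized rounds on bounded-degree graphs. They show that a long cascade of improvements implies a nearby improving set, and they protect the work of one phase by demanding a larger relative gain in the next. Our increasing movement price follows that idea. Their bounds depend on $|V|$ and include the cost of building the clusters, whereas we treat the graph as known. Conley and Tamuz \cite{ConleyTamuz} use an energy argument to construct locally optimal cuts under subexponential growth. Our solution concept is the one in Ekeland's variational principle \cite{Ekeland}, taken in an $\ell_1$ metric. To our knowledge, the reach, the lower bound for each individual graph, and the forbidden-subgraph criterion are new.

\emph{Contributions.} All results assume the bounded coupling of Assumption~\ref{ass:main}.
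\begin{enumerate}
\item \emph{Convergence in a fixed number of sweeps.} Given $c$ classes of separated clusters and global solutions of the window problems, $c$ sweeps with overlap $c(\rho_G(\eps/c)+1)$ reach tolerance $\eps$ at every node, from any initial point (Theorem~\ref{thm:upper}).
\item \emph{A lower bound on every graph.} If $G$ has maximum degree $\Delta$, every method needs data from distance $\rho_G(6\Delta\eps)-1$ (Theorem~\ref{thm:lower}). This gives sharp rates for paths, strips, lattices and complete binary trees (Corollary~\ref{cor:rates}).
\item \emph{A criterion for scalability.} For classes with bounded degree and finite asymptotic dimension, deep subdivided binary trees are the only obstruction to size-independent decomposition (Theorem~\ref{thm:dichotomy}). Subexponential volume growth is sufficient but not necessary.
\item \emph{The role of global window solves.} A method that only queries derivatives, subexponentially often in the block dimension, needs as many rounds as there are nodes on a longest path of $G$ (Theorem~\ref{thm:queries}).
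\end{enumerate}

\emph{Paper organization.} Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:algorithm} gives the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} treat sufficient and necessary overlap. Section~\ref{sec:control} applies the results to optimal control, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\emph{Notation.} For $A\subseteq V$, the set $B(A,r)$ contains the nodes within graph distance $r$ of $A$, and $\Vol(r)=\max_v|B(v,r)|$. The set $\partial U$ contains the edges with exactly one end in $U$. For $a\in\mathbb R^V$ we write $a(U)=\sum_{u\in U}a_u$. The integer $\Delta\ge1$ bounds the degrees of $G$. Norms are Euclidean or spectral. Subscripts index nodes and superscripts index sweeps.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Class and Solution Concepts}

For points $x,y$ and a set $U\subseteq V$, let $x[U\gets y]$ be the point that equals $y$ on $U$ and $x$ elsewhere.

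\begin{assumption}[Bounded coupling]\label{ass:main}
Each $Z_v$ is a nonempty compact metric space with metric $d_v$ and diameter at most one. For every edge $uw$ and all feasible $x,y$,
\[
\bigl|F(x[\{u,w\}\gets y])-F(x[\{u\}\gets y])-F(x[\{w\}\gets y])+F(x)\bigr|
\le d_u(x_u,y_u)\,d_w(x_w,y_w).
\]
\end{assumption}

An \emph{instance} is a problem \eqref{eq:problem} that satisfies Assumption~\ref{ass:main}. It is \emph{smooth} if each $Z_v$ is a convex subset of a Euclidean space, $F$ is twice continuously differentiable, and $\|\nabla^2_{uw}F\|\le1$ for $u\ne w$. This Hessian bound implies the displayed inequality.

The unit constants are a normalization. With diameter $D_0$ and coupling bound $L$, the results apply with $\eps$ replaced by $\eps/(LD_0)$. The single-node costs may be arbitrary continuous functions, and finite sets $Z_v$ are allowed.

Write $d(x,y)=\sum_v d_v(x_v,y_v)$.

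\begin{definition}
A point $x$ is \emph{$\eps$-stable on $A\subseteq V$} if
\[
F(x)\le F(y)+\eps\,d(x,y)
\]
for every feasible $y$ that agrees with $x$ outside $A$. It is \emph{$\eps$-stable} if this holds with $A=V$. For a smooth instance, a feasible $x$ is an \emph{$\eps$-KKT point} if
\[
\max_v\bigl\|x_v-\Pi_{Z_v}\bigl(x_v-\nabla_vF(x)\bigr)\bigr\|\le\eps,
\]
where $\Pi_{Z_v}$ is the projection onto $Z_v$.
\end{definition}

An $\eps$-stable point satisfies $F(x)\le\min F+\eps|V|$. For a smooth instance, the first-order condition in block $v$ also gives
\begin{equation}\label{eq:normal}
\dist\bigl(-\nabla_vF(x),\mathcal N_v(x_v)\bigr)\le\eps ,
\end{equation}
where $\mathcal N_v$ is the normal cone of $Z_v$. Projections are nonexpansive, so $x$ is then an $\eps$-KKT point. We prove upper bounds for the stronger concept and lower bounds for the weaker one.

\subsection{Overlapping Decomposition and Locality}

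A \emph{$(c,b,D)$-cover} consists of sets $A_1,\dots,A_c$ whose union is $V$. Each class $A_i$ is a union of clusters of diameter at most $D$ in $G$, and distinct clusters of one class are at distance greater than $2b+1$. The \emph{window} of a cluster $K$ is $B(K,b)$, and $b$ is the \emph{overlap}. No cost term involves two windows of the same class.

A class of graphs has \emph{finite asymptotic dimension} if, for one $c$ and every $b$, all its members have $(c,b,D(b))$-covers with $D(b)$ independent of the graph. It has \emph{linear covers} if one can take $D(b)\le K_0b$ for $b\ge1$. The following examples have linear covers.
\begin{itemize}
\item Paths, with $c=2$: alternate intervals of $2b+1$ nodes.
\item Boxes in $\mathbb Z^p$, with $c=2^p$: take products of path covers.
\item Planar graphs, with $c=3$, because they have Assouad--Nagata dimension at most two \cite{Bonamy}.
\item Products of a planar graph and a path, with $c=6$.
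\end{itemize}
Passing to a fixed power of the graph preserves linear covers.

A possibly randomized method has \emph{radius $r$} on $G$ if the distribution of its output at each node $v$ depends only on $G$, on the sets $Z_u$ with $u\in B(v,r)$, and on the terms $g_C$ with $C\subseteq B(v,r)$. Local computation and message sizes are unrestricted. For a Schwarz scheme, the radius is at most the number of sweeps times one plus the window diameter. We let $r_G^\star(\eps)$ be the least radius of a method that finds an $\eps$-KKT point of every smooth instance on $G$ with probability greater than $1/2$.

\section{Main Algorithm}\label{sec:algorithm}

\subsection{Sweeps with an Increasing Movement Price}

Algorithm~\ref{alg:main} visits each class once. A window pays a price for moving its variables, and the price rises from one sweep to the next. The charge is proportional to the distance moved, not to its square. As a result, corrections vanish exactly after a finite distance.

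\begin{algorithm}[ht]
\caption{Overlapping sweeps with an increasing movement price}\label{alg:main}
\begin{algorithmic}[1]
\Require Tolerance $\eps>0$, a $(c,b,D)$-cover, and arbitrary $x^0_v\in Z_v$.
\For{$i=1,\dots,c$}
\State Set $\tau_i=(i-1)\eps/c$ and $x^i=x^{i-1}$.
\For{each cluster $K$ of $A_i$, in parallel}
\State Find a global minimizer $y$ of $F(y)+\tau_i\,d(x^{i-1},y)$ with $y=x^{i-1}$ outside $B(K,b)$.
\State Set $x^i_v=y_v$ for $v\in B(K,b)$.
\EndFor
\EndFor
\State \Return $x^c$.
\end{algorithmic}
\end{algorithm}

A window problem uses only the terms that meet the window. There is no line search and no global coordination. If initial values and ties are decided from local data, the algorithm has radius at most $c(D+2b+1)$.

\subsection{The Reach of a Graph}

\begin{definition}\label{def:reach}
Let $\gamma>0$. A vector $a\in[0,1]^V$ is \emph{$\gamma$-sustained} on $W\subseteq V$ if
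\begin{equation}\label{eq:cut}
\sum_{uw\in\partial U}a_ua_w\ \ge\ \gamma\,a(U)\qquad\text{for every }U\subseteq W .
\end{equation}
The \emph{reach} $\rho_G(\gamma)$ is the least integer $r\ge0$ such that, for every node $v$, every vector that is $\gamma$-sustained on $B(v,r)$ has $a_v=0$.
\end{definition}

Here $a_u$ represents the movement of node $u$. The right side of \eqref{eq:cut} is the price of moving $U$, and the left side is the most that the coupling across $\partial U$ can pay. The reach is finite, because a connected component has empty boundary. It is nonincreasing in $\gamma$.

\section{Global Convergence}\label{sec:upper}

The analysis has one main step: a region that is stable at some price screens out all corrections made at a higher price.

\begin{lemma}[Screening]\label{lem:screen}
Suppose Assumption~\ref{ass:main} holds. Let $x$ be $\sigma$-stable on $B(v,\rho_G(\gamma))$, and let $\tau\ge\sigma+\gamma$. If $y$ minimizes $F(y)+\tau\,d(x,y)$ among the feasible points that agree with $x$ outside some set $W$, then $y_v=x_v$.
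\end{lemma}

The lemma is used twice. It shows that later sweeps leave the interior of earlier windows unchanged. Applied with $W=V$, it also turns stability on balls into stability on the whole graph.

\begin{theorem}[Convergence in $c$ sweeps]\label{thm:upper}
Suppose Assumption~\ref{ass:main} holds, and run Algorithm~\ref{alg:main} on a $(c,b,D)$-cover with
\[
b\ \ge\ c\bigl(\rho_G(\eps/c)+1\bigr).
\]
Then, for every initial point, $x^c$ is $\eps$-stable. In particular, $F(x^c)\le\min F+\eps|V|$, and $x^c$ is an $\eps$-KKT point if the instance is smooth.
\end{theorem}

\begin{remark}[Adaptive overlap]
For smooth instances the reach need not be known. Suppose covers with $c$ classes are available at all scales. In the spirit of \cite{AOTD}, run the algorithm with $b=1,2,4,\dots$ until the KKT residual passes its test. The last overlap tried is less than $2c(\rho_G(\eps/c)+1)$.
\end{remark}

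\section{Necessary Overlap}\label{sec:lower}

\subsection{A Lower Bound on Every Graph}

Condition \eqref{eq:cut} has the following dual form.

\begin{lemma}[Leaking flows]\label{lem:flow}
A vector $a\in[0,1]^V$ is $\gamma$-sustained on $W$ if and only if there is a flow that carries at most $a_ua_w$ on each edge $uw$ and has net inflow at least $\gamma a_u$ at each $u\in W$. The flow can be chosen without directed cycles.
\end{lemma}

Using the flow values as coupling coefficients produces a hard instance.

\begin{theorem}[Necessity of the reach]\label{thm:lower}
For every graph $G$ of maximum degree at most $\Delta$ and every $\eps>0$,
\[
r_G^\star(\eps)\ \ge\ \rho_G(6\Delta\eps)-1 .
\]
The bound holds already for instances with scalar variables, interval constraints, a quadratic objective and a unique KKT point.
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the main characterization.

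\begin{corollary}\label{cor:match}
Suppose $G$ has maximum degree at most $\Delta$ and has a $(c,b,K_0b)$-cover for every integer $b\ge1$. Then
\[
\rho_G(6\Delta\eps)-1\ \le\ r_G^\star(\eps)\ \le\ (K_0+3)\,c^2\bigl(\rho_G(\eps/c)+1\bigr).
\]
\end{corollary}

On such graphs, up to constants in the radius and the tolerance, a KKT point of a box-constrained quadratic needs information from as far away as a stable point of an arbitrary instance.

\subsection{Evaluating the Reach}

Volume growth bounds the reach from above. Trees bound it from below. An \emph{$(\ell,m)$-tree} is a complete binary tree of depth $m\ge1$ in which every edge has been replaced by a path of length at most $\ell$.

\begin{lemma}[Bounds on the reach]\label{lem:reach}
Let $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] If an integer $r\ge5/\gamma$ satisfies $\gamma\Vol(r)<(1+\gamma/\Delta)^{r-5/\gamma}$, then $\rho_G(\gamma)\le r$.
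\item[(b)] If $\gamma\le1/(2\ell)$ and $G$ has an $(\ell,m)$-tree as a subgraph, with all leaves at distance greater than $r$ from the root in $G$, then $\rho_G(\gamma)>r$.
\end{enumerate}
\end{lemma}

\begin{corollary}[Sharp rates]\label{cor:rates}
For sufficiently small $\eps$, the following rates hold. The constants depend only on the lattice dimension.
\begin{center}
\begin{tabular}{lll}
\toprule
Graph & Size condition & $r_G^\star(\eps)$\\
\midrule
Path with $N$ nodes & $N\ge\eps^{-1}$ & $\Theta(\eps^{-1})$\\
$n\times N$ grid & $N\ge\eps^{-1}\log(1/\eps)$ & $\Theta\bigl(\eps^{-1}\log(2\min\{n,\eps^{-1}\})\bigr)$\\
Box in $\mathbb Z^p$, $p\ge2$ & all sides $\ge\eps^{-1}\log(1/\eps)$ & $\Theta\bigl(\eps^{-1}\log(1/\eps)\bigr)$\\
Complete binary tree & depth $m\ge2$ & $\Theta(m)$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The logarithm has a simple origin. A single channel loses its flow after about $1/\eps$ steps. Two channels can merge and restore it, so each doubling of the width buys another $1/\eps$ steps.

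\subsection{Which Graphs Admit Size-Independent Decomposition}

\begin{theorem}[Scalability criterion]\label{thm:dichotomy}
Let $\mathcal G$ be a class of finite graphs with bounded degree and finite asymptotic dimension. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eps>0$, we have $\sup_{G\in\mathcal G}r_G^\star(\eps)<\infty$.
\item[(ii)] For every $\eps>0$, Algorithm~\ref{alg:main} finds an $\eps$-stable point of every instance on every $G\in\mathcal G$, with the number of sweeps and the window diameter bounded independently of $G$.
\item[(iii)] For every $\ell$ there is an $m$ such that no $G\in\mathcal G$ has an $(\ell,m)$-tree as a subgraph.
\end{enumerate}
\end{theorem}

The proof uses a theorem of Benjamini and Schramm \cite{BenjaminiSchramm} on trees inside expanding graphs. Condition (iii) is a finite counterpart of supramenability, which for groups is also characterized by excluded binary trees \cite{KMR}.

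\begin{remark}[Volume growth is not the criterion]
Uniformly subexponential growth implies (iii), but the converse fails. Take a rooted tree in which a node at level $j$ has one child if $j\bmod4^k\ge4^k-k$ for some $k\ge1$, and two children otherwise. At most a fraction $\sum_kk4^{-k}=4/9$ of the first $J$ levels fail to branch, so the growth is exponential. A deep $(\ell,m)$-tree would contain a long descending path that branches at least once every $\ell$ levels. However, any $2\cdot4^\ell$ consecutive levels include $\ell$ consecutive levels without branching. Hence the finite subtrees satisfy (iii), and they have linear covers because they are planar.
\end{remark}

\subsection{Derivative Queries Cannot Replace the Window Solves}

SQP-based decompositions replace each nonlinear window solve by a Newton step \cite{FOTD,AOTD}. Theorem~\ref{thm:upper} does not survive this replacement. A \emph{query} returns the value and all derivatives of one term $g_C$ at one feasible point. In a \emph{round}, a method submits a batch of queries. Between rounds it may compute and communicate globally without restriction.

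\begin{theorem}\label{thm:queries}
Suppose $G$ contains a path with $N$ nodes, and let $n\ge2$. For every randomized method that makes at most $Q$ queries in fewer than $N$ rounds, there is a smooth instance with blocks of dimension at most $n$ on which it outputs a $(1/72)$-KKT point with probability at most $(Q+1)e^{-n/32}$.
\end{theorem}

The instance is a stagewise version of the hidden-direction chains in \cite{Nemirovski,CDHS}. A lattice box has a path through all its nodes. Thus, once $n$ is a large enough multiple of $\log|V|$, a method with polynomially many queries needs $|V|$ rounds there, while Algorithm~\ref{alg:main} needs $2^p$ sweeps.

\section{Illustrations in Optimal Control}\label{sec:control}

\subsection{Networks with an Input at Every Node}

Consider the discretized swing dynamics used for frequency control in \cite{AOTD}, now on a network $H$ of bounded degree. With phase angles $\theta_{i,k}$, time step $h$, inertias $M_i$, dampings $D_i$ and susceptances $\beta_{ij}$, the dynamics determine the input:
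\[
u_{i,k}=M_i\frac{\theta_{i,k+2}-2\theta_{i,k+1}+\theta_{i,k}}{h^2}
+D_i\frac{\theta_{i,k+1}-\theta_{i,k}}{h}
+\sum_{j\sim i}\beta_{ij}\sin(\theta_{i,k}-\theta_{j,k}).
\]
Suppose that $h$ is fixed, the coefficients are uniformly bounded, the angles lie in a fixed bounded interval, and the inputs are unconstrained. Substitute $u_{i,k}$ into a nodewise quadratic cost. After scaling, this gives a smooth instance of \eqref{eq:problem} on a fixed power of the product of $H$ with the time axis, and the dynamics hold exactly. Theorem~\ref{thm:upper} and Lemma~\ref{lem:reach}(a) then give two ways to reach an $\eps$-stable point of this reduced problem.
\begin{itemize}
\item If $H$ is connected with $n$ nodes, two sweeps over time slabs suffice, with overlap $O(\eps^{-1}\log(2n))$.
\item If $H$ is planar and has polynomial volume growth, six sweeps over space--time windows suffice, with overlap and window diameter $O(\eps^{-1}\log(1/\eps))$. The constant depends on the growth bound, but not on the horizon or the number of nodes.
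\end{itemize}

\subsection{General Equality Constraints}

Dynamics that cannot be eliminated appear as constraints $h_C(z_C)=0$ on cliques. A quadratic penalty handles them under a nodewise form of the regularity condition in \cite{Sahin}.

\begin{corollary}\label{cor:penalty}
Let the sets $Z_v$ be compact and convex with diameter at most one. Suppose each node belongs to a bounded number of terms, and that $g_C$, $h_C$ and their first two derivatives are continuous and uniformly bounded. Put $P(z)=\frac12\sum_C\|h_C(z_C)\|^2$, and suppose there is a $\kappa>0$ with
\[
\max_v\dist\bigl(-\nabla_vP(z),\mathcal N_v(z_v)\bigr)\ \ge\ \kappa\max_C\|h_C(z_C)\|
\qquad\text{for all }z\in\textstyle\prod_vZ_v .
\]
Then there is a $c_0>0$, depending only on $\kappa$ and these bounds, with the following property. For $0<\eps\le1$ and any $(c,b,D)$-cover with $b\ge c(\rho_G(c_0\eps^2/c)+1)$, Algorithm~\ref{alg:main} applied to a penalty function yields a point and multipliers whose constraint violation and Lagrangian stationarity residual are at most $\eps$ in every block.
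\end{corollary}

The regularity condition is an additional assumption. We do not claim that the dependence on $\eps^2$ is sharp.

\section{Conclusion}\label{sec:conclusion}

For nonconvex problems with compact blocks and bounded coupling, the reach bounds the necessary communication radius on every bounded-degree graph. On graphs with linear covers, a fixed number of sweeps attains this bound, up to constants in the radius and the tolerance. Within classes of bounded degree and finite asymptotic dimension, subdivided binary trees are the only obstruction to scalability.

These results concern information and parallel depth. The window problems are nonconvex and may be expensive, and Theorem~\ref{thm:queries} shows that derivative queries do not remove this cost in general. We leave open whether Theorem~\ref{thm:dichotomy} holds without finite asymptotic dimension, and what the sharp overlap is under general equality constraints.

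\appendix

\section{Proofs in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:screen}}
\begin{proof}
Put $a_u=d_u(x_u,y_u)\in[0,1]$ and fix $U\subseteq B(v,\rho_G(\gamma))$. Define $x'=x[U\gets y]$ and $y'=y[U\gets x]$.

The point $y'$ agrees with $x$ outside $W$, and $d(x,y')=d(x,y)-a(U)$. Optimality of $y$ therefore gives $F(y')-F(y)\ge\tau a(U)$. Stability of $x$ gives $F(x')-F(x)\ge-\sigma a(U)$. Adding the two inequalities,
\begin{equation}\label{eq:exchange}
\gamma\,a(U)\le F(x')+F(y')-F(x)-F(y).
\end{equation}

List the nodes of $U$ as $u_1,\dots,u_s$ and those of $V\setminus U$ as $w_1,\dots,w_t$. Let $F_{ij}$ be the value of $F$ at $x[\{u_1,\dots,u_i,w_1,\dots,w_j\}\gets y]$. The right side of \eqref{eq:exchange} equals
\[
F_{s0}+F_{0t}-F_{00}-F_{st}
=-\sum_{i=1}^s\sum_{j=1}^t\bigl(F_{ij}-F_{i-1,j}-F_{i,j-1}+F_{i-1,j-1}\bigr).
\]
If $u_iw_j$ is not an edge, no cost term contains both nodes, so the summand is zero. Otherwise its absolute value is at most $a_{u_i}a_{w_j}$ by Assumption~\ref{ass:main}. Hence \eqref{eq:cut} holds for $U$.

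Thus $a$ is $\gamma$-sustained on $B(v,\rho_G(\gamma))$, and Definition~\ref{def:reach} gives $a_v=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\gamma=\eps/c$ and $\rho=\rho_G(\gamma)$. No cost term meets two windows of one class. Hence $x^i$ minimizes $F+\tau_id(x^{i-1},\cdot)$ among all points that agree with $x^{i-1}$ outside $B(A_i,b)$.

\emph{Step 1 (each sweep creates stability).} Let $y$ agree with $x^i$ outside $B(A_i,b)$. By optimality and the triangle inequality,
\[
F(x^i)\le F(y)+\tau_i\bigl(d(x^{i-1},y)-d(x^{i-1},x^i)\bigr)\le F(y)+\tau_i\,d(x^i,y).
\]
So $x^i$ is $\tau_i$-stable on $B(A_i,b)$.

\emph{Step 2 (later sweeps preserve it).} We claim that, for $j\le i\le c$,
\[
x^i\ \text{is $\tau_j$-stable on}\ B\bigl(A_j,\,b-(i-j)(\rho+1)\bigr).
\]
The case $i=j$ is Step~1. Suppose the claim holds for some $i<c$, and put $s=b-(i-j)(\rho+1)\ge\rho+1$. Every $v\in B(A_j,s-\rho)$ has $B(v,\rho)\subseteq B(A_j,s)$. Since $\tau_{i+1}\ge\tau_j+\gamma$, Lemma~\ref{lem:screen} shows that $x^{i+1}=x^i$ on $B(A_j,s-\rho)$. Stability on a set depends only on the values at that set and its neighbors. Therefore $x^{i+1}$ is $\tau_j$-stable on $B(A_j,s-\rho-1)$, which proves the claim.

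\emph{Step 3 (from balls to the whole graph).} Each node $v$ lies in some $A_j$, and $b-(c-j)(\rho+1)\ge\rho$. By Step~2, $x^c$ is $\tau_j$-stable on $B(v,\rho)$. Let $y$ be a global minimizer of $F+\eps\,d(x^c,\cdot)$, which exists by compactness. Since $\eps\ge\tau_j+\gamma$, Lemma~\ref{lem:screen} with $W=V$ gives $y_v=x^c_v$. This holds for every $v$, so $y=x^c$ and $x^c$ is $\eps$-stable.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:flow}}
\begin{proof}
Given the flow, summing the net inflows over $U$ yields \eqref{eq:cut}.

Conversely, give each edge $uw$ capacity $a_ua_w$ in both directions. Join a source to every node outside $W$ with infinite capacity. Join each $u\in W$ to a sink with capacity $\gamma a_u$. A finite cut places some set $U\subseteq W$ on the sink side, and its capacity is
\[
\sum_{uw\in\partial U}a_ua_w+\gamma\,a(W\setminus U)\ \ge\ \gamma\,a(W).
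\]
By the max-flow min-cut theorem, some flow saturates all the sink edges. Restrict it to $G$ and cancel directed cycles. This preserves the net inflows and the capacity bounds.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:match}}
\begin{proof}
Let $\gamma=6\Delta\eps$ and $r_0=\rho_G(\gamma)-1$. We may assume $r_0\ge1$. By Definition~\ref{def:reach}, there are a node $v$ and a vector $a$ with $a_v>0$ that is $\gamma$-sustained on $W=B(v,r_0)$. Take the acyclic flow of Lemma~\ref{lem:flow}, and let $f_{uw}\ge0$ be the amount it carries on the edge $uw$.

\emph{Step 1 (two instances).} Put $q_{uw}=f_{uw}/(a_ua_w)\in[0,1]$, with $q_{uw}=0$ when $f_{uw}=0$. Define
\[
F(z)=-\sum_{uw\in E}q_{uw}z_uz_w,\qquad
Z_u^{\pm}=\begin{cases}[-a_u/2,\ a_u/2],&u\in W,\\ \{\pm a_u/2\},&u\notin W.\end{cases}
\]
Both instances are smooth. They differ only in the sets $Z_u$ with $u\notin W$.

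\emph{Step 2 (the sign propagates).} Let $z$ be an $\eps$-KKT point of the $+$ instance. We show that $z_u\ge a_u/2-\eps$ for all $u$, by induction along a topological order of the flow. The claim is immediate if $u\notin W$ or $a_u=0$.

Otherwise, let $I$ and $O$ be the sets of neighbors that send flow to $u$ and receive flow from $u$. Apply the induction hypothesis on $I$ and the bound $z_w\ge-a_w/2$ on $O$. This gives
\[
-\nabla_uF(z)=\sum_{w}q_{uw}z_w
\ \ge\ \frac{\sum_{w\in I}f_{uw}-\sum_{w\in O}f_{uw}}{2a_u}-\Delta\eps
\ \ge\ \frac\gamma2-\Delta\eps\ >\ \eps .
\]
The residual at $u$ is therefore $\min\{-\nabla_uF(z),\,a_u/2-z_u\}$. It is at most $\eps$ only if $z_u\ge a_u/2-\eps$, which completes the induction.

By symmetry, every $\eps$-KKT point of the $-$ instance has $z_u\le-a_u/2+\eps$. The same argument with residual zero shows that $\pm a/2$ is the only KKT point of the respective instance.

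\emph{Step 3 (one node cannot tell the instances apart).} Taking $U=\{v\}$ in \eqref{eq:cut} gives $\sum_{w\sim v}a_w\ge\gamma$. So some neighbor $w$ has $a_w\ge6\eps$. By Step~2, a correct output at $w$ is positive in one instance and negative in the other.

Since $B(w,r_0-1)\subseteq W$, a method of radius at most $r_0-1$ has the same output distribution at $w$ in both instances. It succeeds with probability at most $1/2$ on one of them. Hence $r_G^\star(\eps)\ge r_0$.

For Corollary~\ref{cor:match}, run Algorithm~\ref{alg:main} with $b=c(\rho_G(\eps/c)+1)$. Its radius is at most $c(K_0b+2b+1)\le(K_0+3)cb$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reach}}
\begin{proof}
(a) Suppose $a$ is $\gamma$-sustained on $B(v,r)$ and $a_v>0$. Put $S_j=a(B(v,j))$, $S_{-1}=0$ and $s_j=S_j-S_{j-1}$. Every edge leaving $B(v,j)$ joins distance $j$ to distance $j+1$. So \eqref{eq:cut} gives, for $0\le j\le r$,
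\begin{equation}\label{eq:growth}
\gamma S_j\le s_js_{j+1}\qquad\text{and}\qquad\gamma S_j\le\Delta s_{j+1}.
\end{equation}
The first inequality at $j=0$ yields $S_1\ge\gamma$. At $j=2i$ it yields
\[
S_{2i+1}-S_{2i-1}=s_{2i}+s_{2i+1}\ge2\sqrt{\gamma S_{2i-1}} .
\]
Since $2\sqrt3\,i\ge2i+1$ for $i\ge1$, induction gives $S_{2i-1}\ge\gamma i^2/3$ whenever $2i-1\le r$. Taking $i=\lceil2/\gamma\rceil$, we find an index $j_0\le5/\gamma$ with $S_{j_0}\ge1/\gamma$.

The second inequality in \eqref{eq:growth} gives $S_{j+1}\ge(1+\gamma/\Delta)S_j$. Hence
\[
\Vol(r)\ge S_r\ge\gamma^{-1}(1+\gamma/\Delta)^{r-5/\gamma},
\]
which contradicts the hypothesis.

(b) Let $a=1$ on the tree and $a=0$ elsewhere. On each path that replaces a tree edge, send flow toward the root. Send $1$ on the edge at the child's end and $\gamma$ less on each subsequent edge. Interior nodes of these paths have net inflow $\gamma$. Each branching node has net inflow at least $2(1-(\ell-1)\gamma)-1\ge\gamma$. The leaves lie outside the ball of radius $r$ about the root. By Lemma~\ref{lem:flow}, $a$ is $\gamma$-sustained on that ball, and it is positive at the root.
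\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
\begin{proof}
\emph{Upper bounds.} Suppose $\Vol(r)\le K_1r^p$ for $r\ge1$, with $K_1,p\ge1$. Write $r=t/\gamma$ and use $1+\gamma/\Delta\ge e^{\gamma/(2\Delta)}$. The hypothesis of Lemma~\ref{lem:reach}(a) then holds once $t\ge5$ and $K_1t^p\gamma^{1-p}<e^{(t-5)/(2\Delta)}$. Therefore
\[
\rho_G(\gamma)=O\Bigl(\gamma^{-1}\bigl(1+\log K_1+(p-1)\log(1/\gamma)\bigr)\Bigr),
\]
with a constant depending on $p$ and $\Delta$. The $n\times N$ grid has $\Vol(r)\le\min\{3nr,9r^2\}$, and a box in $\mathbb Z^p$ has $\Vol(r)\le(3r)^p$. Corollary~\ref{cor:match} gives the first three upper bounds. For the tree, radius $2m$ reveals the whole instance.

\emph{Lower bounds.} Put $\gamma=6\Delta\eps$. By Theorem~\ref{thm:lower}, it suffices to bound $\rho_G(\gamma)$ from below with Lemma~\ref{lem:reach}(b).

A straight path of length $2\ell$, with $\ell=\lfloor1/(2\gamma)\rfloor$, is an $(\ell,1)$-tree. So $\rho_G(\gamma)\ge\ell$ for the path and for every grid. The complete binary tree is a $(1,m)$-tree, so its reach is at least $m$.

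For the grid, put $h=\lfloor1/(4\gamma)\rfloor$ and let $m$ be the largest integer with $2^{m+1}\le\min\{n,h\}$. If $m<1$, the bound for a straight path suffices. Otherwise place the root in a middle row of column $0$. From a node of depth $k<m$ in column $kh$, move up or down by $2^{m-k-1}$ rows and then right by $h$ columns to reach its two children. Nodes of depth $k$ are at least $2^{m-k+1}$ rows apart, so these paths are internally disjoint. They have length at most $2h$ and occupy fewer than $2^{m+1}$ rows. We obtain a $(2h,m)$-tree with all leaves in column $mh$, and hence $\rho_G(\gamma)\ge mh$. For a box in $\mathbb Z^p$, use the same tree in a coordinate plane.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

The Cheeger constant of an infinite graph is the infimum, over finite nonempty node sets $U$, of the number of outside neighbors of $U$ divided by $|U|$. We use the following result \cite{BenjaminiSchramm}: \emph{every infinite bounded-degree graph with positive Cheeger constant has a subgraph that is a tree with positive Cheeger constant.}

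\begin{proof}
Consider the condition
\begin{equation}\label{eq:finite}
\sup_{G\in\mathcal G}\rho_G(\gamma)<\infty\qquad\text{for every }\gamma>0 .
\end{equation}
Theorem~\ref{thm:lower} shows that (i) implies \eqref{eq:finite}. Theorem~\ref{thm:upper} and finite asymptotic dimension show that \eqref{eq:finite} implies (ii). Clearly (ii) implies (i). It remains to show that \eqref{eq:finite} is equivalent to (iii).

\emph{Step 1 (deep trees give unbounded reach).} Suppose (iii) fails for some $\ell$. Given $r$, choose an $(\ell,m)$-tree with $m>(\Delta+1)^r$ in some $G\in\mathcal G$. The ball of radius $r$ about its root has at most $(\Delta+1)^r$ nodes. So one of the levels $1,\dots,m$ of the underlying binary tree lies entirely outside this ball. Truncate the tree at that level. Lemma~\ref{lem:reach}(b) gives $\rho_G(1/(2\ell))>r$, and \eqref{eq:finite} fails.

\emph{Step 2 (unbounded reach gives an expanding subgraph).} Suppose \eqref{eq:finite} fails for some $\gamma$. For every $r$ there are a graph $G_r\in\mathcal G$, a node $v$, and a vector $a$ with $a_v>0$ that is $\gamma$-sustained on $B(v,r)$. Put $\eta=\gamma/(2\Delta)$, and let $H_r$ be the subgraph induced by $\{u:a_u\ge\eta\}$. By \eqref{eq:cut} with $U=\{v\}$, some neighbor $w_r$ of $v$ belongs to $H_r$.

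Let $U\subseteq B(v,r)$ be a set of nodes of $H_r$. Edges from $U$ to nodes outside $H_r$ contribute at most $\Delta\eta\,a(U)=\gamma a(U)/2$ to \eqref{eq:cut}. Every other edge contributes at most one. Hence at least $\gamma\eta|U|/2$ edges of $H_r$ leave $U$, and $U$ has at least $\gamma\eta|U|/(2\Delta)$ outside neighbors in $H_r$.

The degrees are bounded, so a diagonal argument gives a subsequence along which, for every $s$, the rooted ball of radius $s$ about $w_r$ in $H_r$ is eventually constant up to isomorphism. These balls define a connected bounded-degree graph $H$. Every finite node set of $H$ satisfies the neighbor bound above. Thus $H$ is infinite and has positive Cheeger constant.

\emph{Step 3 (extracting a binary tree).} By the cited theorem, $H$ contains a tree $T$ with Cheeger constant $\chi>0$. Root $T$, and call a node \emph{live} if it has infinitely many descendants. The root is live, and every live node has a live child.

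Consider a descending path of $t$ live nodes, each with exactly one live child. Add their non-live children and all descendants of those children. The resulting set is finite and has at most two outside neighbors in $T$. Therefore $t\le2/\chi$.

It follows that, within $2/\chi$ steps below any live node, there is a node with two live children. Iterating, $T$ contains an $(\ell,m)$-tree for every $m$, with $\ell=\lceil2/\chi\rceil+1$. Each of these finite trees appears in some $H_r\subseteq G_r$. Hence (iii) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:queries}}
\begin{proof}
Number the nodes of the path $1,\dots,N$. Let each $Z_k$ be the ball of radius $1/2$ about the origin in $\mathbb R^n$, and let all other sets $Z_v$ be single points. Draw independent uniform unit vectors $\xi_1,\dots,\xi_N$ and put $t_k=2\langle\xi_k,z_k\rangle\in[-1,1]$.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1/4]$, $\psi=1$ on $[3/4,\infty)$ and $\psi'\le4$. With the convention $t_0=1$, define
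\[
F=\sum_{k=1}^Ng_k,\qquad g_k=-\tfrac1{16}\,\psi(t_{k-1})(1+t_k).
\]
The mixed Hessian blocks have norm at most one, so the instance is smooth.

\emph{Step 1 (a KKT point reveals every direction).} We have $-\nabla_kF=\alpha_k\xi_k$ with $\alpha_k\ge\psi(t_{k-1})/8$. Let $z$ be an $\eps$-KKT point with $\eps=1/72$, and suppose $t_{k-1}\ge3/4$, so that $\alpha_k\ge1/8$. Put $z^+=\Pi_{Z_k}(z_k+\alpha_k\xi_k)$. The projection inequality, tested at $\xi_k/2$, gives
\[
\alpha_k\bigl(\tfrac12-\langle\xi_k,z^+\rangle\bigr)\le\langle z^+-z_k,\ \xi_k/2-z^+\rangle\le\eps .
\]
Hence $\langle\xi_k,z_k\rangle\ge\frac12-9\eps$, that is, $t_k\ge3/4$. By induction, $t_N\ge3/4$.

\emph{Step 2 (a round reveals one direction).} Run the method against a modified oracle. In round $j$ it answers queries to $g_1,\dots,g_j$ correctly and returns zero for all later terms. The queries in round $j$ then depend only on $\xi_1,\dots,\xi_{j-1}$ and the method's own randomness.

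A modified answer for $g_k$ with $k>j$ is correct if the query has $t_{k-1}<1/4$. The vector $\xi_{k-1}$ is independent of that query. The spherical cap bound $\mathbb P(\langle\xi,e\rangle\ge s)\le e^{-ns^2/2}$, valid for $\|e\|\le1$, shows that the answer is wrong with probability at most $e^{-n/32}$.

After fewer than $N$ rounds, the output of the modified run is independent of $\xi_N$. So it has $t_N\ge1/4$ with probability at most $e^{-n/32}$. Outside an event of probability $(Q+1)e^{-n/32}$, the true and modified runs coincide and the output has $t_N<1/4$. By Step~1, such an output is not a $(1/72)$-KKT point. Averaging over the directions gives a fixed instance with the stated bound.
\end{proof}

\section{Proof in Section~\ref{sec:control}}

\begin{proof}[Proof of Corollary~\ref{cor:penalty}]
By the uniform bounds, there is an $L\ge1$ such that $\|\nabla_vF\|\le L$ and $\|\nabla^2_{uw}(F+\mu P)\|\le L\mu$ for all $\mu\ge1$ and $u\ne w$. Take $\mu=\max\{1,(1+L)/\kappa\}/\eps$.

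Apply Theorem~\ref{thm:upper} to $(F+\mu P)/(L\mu)$ with tolerance $\eps/(L\mu)=c_0\eps^2$, which defines $c_0$. The output $x$ is $\eps$-stable for $F+\mu P$. With $\lambda_C=\mu h_C(x_C)$, the gradient of $F+\mu P$ at $x$ equals the gradient of the Lagrangian. So \eqref{eq:normal} gives the stationarity bound.

Since $\mathcal N_v$ is a cone, \eqref{eq:normal} also gives $\mu\dist(-\nabla_vP(x),\mathcal N_v(x_v))\le\eps+L$. The regularity condition then yields $\max_C\|h_C(x_C)\|\le(1+L)/(\kappa\mu)\le\eps$.
\end{proof}

\end{document}
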